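# Effective Width of Two-Layer Neural Networks Trained with Dropout and Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropout is usually credited with spreading a computation over many units. We ask how many units a wide network actually uses when dropout is combined with weight decay. We study two-layer networks of width $n$ with smooth 2-homogeneous units, in the mean-field scaling, with keep rate $q$, learning rate $\tau$ and weight decay $\lambda$. The answer is governed by a number that depends on neither the data nor the activation: the relative entropy $H$ of a Bernoulli variable of mean $1-(1-q)(1-\tau\lambda)^2$ with respect to one of mean $q$. The number of neurons carrying the network decays with the step $k$ as $n^{1+o(1)}\exp(-kH)$. For a fixed small learning rate, the mean-field limit is accurate up to the sharp time $(\log n)/H$, beyond which a single neuron takes a macroscopic share of the output. For $\tau=n^{-b}$ with $0<b<1$ and nondegenerate data, the decay stops at $\tau^{-1+o(1)}$ neurons. The dropout penalty is then of order $\tau$ rather than $1/n$, and we compute its time profile exactly.

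## 1 Introduction

Dropout [15] removes a random subset of the units at each training step. Much of its theory concerns the *dropout penalty*, the gap between the mask-averaged loss and the original loss. This penalty favors sharing the work: in two-layer linear networks, minimizers give all units the same importance [13]. Moreover, the output variance of optimally trained stochastic networks vanishes as the width grows [19].

Chizat, Marion and Yesbay [7] studied the training dynamics instead, and classified its large-width limits over bounded time horizons. They found that the penalty survives only when $\tau=O(1/n)$. For fixed $q$ and $\tau$, what remains of dropout is that each neuron is updated on its own random clock. For fixed $q$ and $\tau\to0$, nothing remains. Maass and Chizat [12] extended the first conclusion to residual networks, again over a fixed horizon. Without dropout, mean-field approximations can hold uniformly in time under suitable assumptions [9].

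The random clocks raise a question. Weight decay acts at every step, whereas the gradient that balances it acts only when the neuron's clock rings. If the units are homogeneous, the loss does not care how a feature is divided among the neurons that represent it. Their log-norms should therefore perform random walks, even after the predictor has converged. *How many neurons does the network end up using, and for how long is it wide enough for its mean-field description to hold?*

To our knowledge this question has not been studied. Dropout [18] and weight decay [17] are known to align the *directions* of neurons, whereas our question concerns the *norms* of neurons that are already aligned. The closest mechanism is stochastic collapse [4], in which multiplicative gradient noise attracts SGD to simpler subnetworks. The slow effects of dropout noise at fixed width are analyzed in [14].

**Contributions.** Theorem 1 answers the question for the exact discrete algorithm, started from a random initialization.

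- For a fixed learning rate, we find the exponential rate at which the effective width decays and the sharp time at which the mean-field limit fails. This requires no nondegeneracy assumption on the data.
- For $\tau=n^{-b}$, where dropout is invisible over bounded horizons, we show that the effective width saturates at $\tau^{-1+o(1)}$. We also determine the resulting penalty, including its constant.

The proofs start from an exact change of measure (Proposition 2), in the spirit of size-biasing for branching processes [11]. It shows that the finite network performs importance sampling over mask histories. Were the neurons independent, the threshold would be the known sample size for importance sampling [3], or equivalently the freezing point of the random energy model [8, 2]. The work lies in controlling the feedback through the residual over diverging time horizons. After the threshold, this feedback is a leading-order effect.

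## 2 Setup

**Homogeneous two-layer networks.** Let $\phi:\mathbb R^p\to\mathbb R^m$, with $p\ge2$, map the weights of a neuron to its outputs on $m$ training inputs. Let $y\in\mathbb R^m$ be the labels. The predictor is $\frac1n\sum_i\phi(X^i)$, and the initial weights $X^i_0$ are i.i.d. with law $\mu_0$. We write $\mathbb S$ for the unit sphere of $\mathbb R^p$.

**Assumption 1.** The map $\phi$ is semialgebraic, has a Lipschitz differential, and satisfies $\phi(cx)=c^2\phi(x)$ for $c\ge0$. The support of $\mu_0$ is $\mathbb S$. The parameters $q\in(0,1)$ and $0<\lambda<2\max_{\mathbb S}y^\top\phi$ are fixed.

The bound on $\lambda$ says that the zero network is not optimal. The assumption covers linear networks, quadratic and squared-ReLU units, and the smoothed ReLU $x=(a,v)\mapsto \frac a2\big(v^\top z+\sqrt{(v^\top z)^2+\epsilon|x|^2}\big)$. It excludes the plain ReLU.

**GD-dropout with weight decay.** Let $\xi^i_k$ be i.i.d. Bernoulli$(q)$ masks and put $\gamma=1-\tau\lambda$. In the variables $u^i=X^i/\sqrt n$, the algorithm of [7] with weight decay added is

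$$u^i_{k+1}=\gamma u^i_k-\frac\tau q\,\xi^i_k\,D\phi(u^i_k)^\top\hat r_k,\qquad \hat r_k=\frac1q\sum_j\xi^j_k\,\phi(u^j_k)-y. \tag{1}$$

The predictor is $f_k=\sum_i\phi(u^i_k)$, and the residual is $r_k=f_k-y$.

**Effective width and penalty.** The *mass* of neuron $i$ is $w^i_k=|u^i_k|^2$, and $S_k=\sum_iw^i_k$. The *effective width* $N_k$ is the smallest number of neurons that together carry 99% of $S_k$. Any other fraction in $(0,1)$ gives the same results. Set

$$\Pi_k=\sum_i|\phi(u^i_k)|^2,\qquad \kappa=\frac{1-q}q .$$

Then $\kappa\Pi_k$ is the variance of the dropout predictor, and $\kappa\Pi_k/2$ is the dropout penalty. Both are $O(1/n)$ over bounded time horizons.

## 3 Main result: decay and saturation of the effective width

### 3.1 Notation for the infinite-width problem

For a probability measure $\mu$ with finite second moment, let $f(\mu)=\int\phi\,d\mu$ and

$$J_\lambda(\mu)=\tfrac12|f(\mu)-y|^2+\tfrac\lambda2\int|x|^2d\mu .$$

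By homogeneity, minimizing $J_\lambda$ is a convex coercive problem over nonnegative measures on $\mathbb S$. Its minimum $J_*$ is attained, and all minimizers have the same predictor $f_*\neq0$ and the same second moment $S_*$. Put $r_*=f_*-y$. The optimality conditions say that $V_*(x)=r_*^\top\phi(x)+\frac\lambda2|x|^2$ is nonnegative and vanishes on the support of every minimizer. Hence

$$J_\lambda(\mu)-J_*=\tfrac12|f(\mu)-f_*|^2+\int V_*\,d\mu. \tag{2}$$

For fixed $\tau$, the infinite-width limit of (1) is given by $Y_0\sim\mu_0$ and

$$Y_{k+1}=\gamma Y_k-\frac\tau q\,\xi_k\,D\phi(Y_k)^\top(\bar f_k-y),\qquad \bar f_k=\mathbb E\phi(Y_k).$$

Finally, define

$$\tilde q=1-(1-q)\gamma^2>q,\qquad H=\tilde q\log\frac{\tilde q}q+(1-\tilde q)\log\frac{1-\tilde q}{1-q}.$$

As $\tau\to0$, we have $H\sim2\kappa\tau^2\lambda^2$.

### 3.2 Main result

The second case of the theorem uses a version of the usual nondegeneracy condition for sparse optimization on measures [5].

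**Assumption 2.** The restriction of $V_*$ to $\mathbb S$ has finitely many zeros. Near each it is $C^2$, with positive definite Hessian. The distinct values $\psi_j$ of $\phi$ at these zeros are linearly independent, and $f_*=\sum_jM_j\psi_j$ with every $M_j>0$.

In this case $S_*=\sum_jM_j$. For example, consider a linear network $\phi(a,v)=aZv$, with any data matrix $Z$ such that $|Z^\top y|>\lambda$. Then $V_*$ is a nonnegative quadratic form with a one-dimensional kernel, and Assumption 2 holds with a single $\psi_j$.

**Theorem 1 (Main theorem).** *Let Assumption 1 hold. Fix $t>0$ and let $K=\lfloor tk_*\rfloor$, with $k_*$ as below. Limits of random quantities are in probability as $n\to\infty$.*

**(I) Fixed learning rate.** *There is $\tau_0=\tau_0(\phi,y,q,\lambda)>0$ such that the following holds for every fixed $\tau\le\tau_0$, with $k_*=(\log n)/H$.*

*(a) If $t<1$, then*

$$\max_{k\le K}\big(|f_k-\bar f_k|+\Pi_k\big)\to0,\qquad \frac{\log N_K}{\log n}\to1-t .$$

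*For every $\epsilon>0$, the neurons with $\big|\frac1K\sum_{k<K}\xi^i_k-\tilde q\big|>\epsilon$ have vanishing total mass at step $K$.*

*(b) If $t>1$, then*

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\mathbb P\Big(\max_{k\le K}\Pi_k\ge\epsilon\Big)=1,\qquad \liminf_{n\to\infty}\ \inf_{l\ge0}\ \frac1K\sum_{k=l}^{l+K-1}\mathbb E|f_k-\bar f_k|>0 .$$

**(II) Vanishing learning rate.** *Let Assumption 2 hold, let $\tau=n^{-b}$ with $0<b<1$, and put $k_*=\log(n\tau)/H$. Then $f_K\to f_*$ and*

$$\frac{\log N_K}{\log n}\to1-(1-b)\min(t,1),\qquad \frac1{k_*}\sum_{k<K}\frac{\Pi_k}\tau\to\frac{\lambda^2S_*}2\,(\sqrt t-1)_+^2 .$$

The proof is in Section 5. Three remarks help to read the statement.

1. The total mass is bounded (Lemma 3), so $\Pi_k\le C\max_i|\phi(u^i_k)|$. In (I)(b), a single neuron therefore makes a contribution of order one to the predictor. The second assertion there says that the mean-field approximation fails on *every* window of length $K$.
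2. Differentiating the last limit in $t$ gives, in the sense of averages over windows of length proportional to $k_*$,
$$\Pi_k\approx\tfrac12\tau\lambda^2S_*\Big(1-\sqrt{k_*/k}\Big)_+ .$$
The width enters only through $k_*$, and the data only through $S_*$.
3. In case (I), we do not determine $N_k$ after $k_*$. In particular, we do not prove that it stays bounded.

## 4 Qualitative properties

### 4.1 Equivalence with a tilted keep rate

Define $g=\sqrt{\tilde q/q}$ and

$$\tilde\alpha=\frac\tau{qg},\qquad \tilde\lambda=\frac{q(g-\gamma)}\tau,\qquad V_r(x)=r^\top\phi(x)+\frac{\tilde\lambda}2|x|^2 .$$

Since $qg^2+(1-q)\gamma^2=1$, Jensen's inequality gives $qg+(1-q)\gamma<1$. Thus $0<\tilde\lambda<\lambda$. Also $g=1+O(\tau)$ and $\tilde\lambda=\lambda+O(\tau)$.

Let $\ell^i_k$ equal $g^2$ if $\xi^i_k=1$ and $\gamma^2$ otherwise. This is the likelihood ratio of Bernoulli$(\tilde q)$ with respect to Bernoulli$(q)$. In particular, $\mathbb E\ell=1$ and $\mathbb E[\ell\log\ell]=H$. Checking the two values of the mask shows that (1) is exactly

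$$u^i_{k+1}=\sqrt{\ell^i_k}\,\big(u^i_k+\delta^i_k\big),\qquad \delta^i_k=-\tilde\alpha\,\xi^i_k\,\nabla V_{\hat r_k}(u^i_k). \tag{3}$$

**Proposition 2 (Change of measure).** *Let $\bar r_k=\bar f_k-y$ and $L_k=\prod_{l<k}\ell_l$. Let $\tilde{\mathbb E}$ denote expectation with Bernoulli$(\tilde q)$ masks. Then $Y_k=\sqrt{L_k}\,Z_k$, where*

$$Z_{k+1}=Z_k-\tilde\alpha\,\xi_k\nabla V_{\bar r_k}(Z_k),\qquad \bar f_k=\tilde{\mathbb E}\phi(Z_k),\qquad \mathbb E|Y_k|^2=\tilde{\mathbb E}|Z_k|^2. \tag{4}$$

*Proof.* The identity (3) also applies to $Y$, and $\nabla V_r$ is 1-homogeneous. This gives the recursion. For any 2-homogeneous $F$, we have $\mathbb EF(Y_k)=\mathbb E[L_kF(Z_k)]=\tilde{\mathbb E}F(Z_k)$. ∎

Under $\tilde{\mathbb E}$, the process $Z$ is the discrete jump process of [7] for the objective $J_{\tilde\lambda}$, with keep rate $\tilde q$. The infinite-width predictor is thus produced by neurons that were kept unusually often. Their proportion at step $k$ is about $\exp(-kH)$, so a finite network eventually runs out of them.

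### 4.2 Consequences for finite networks

**The masks choose the neurons.** By (I)(a), a subnetwork of $n^{1-t+O(\epsilon)}$ neurons reproduces the trained network at step $K$. It can be read from the dropout seed alone, without seeing the data or the initial weights.

**The network moves to where the penalty matters.** In [7], the penalty is felt when the learning rate times the width is $O(1)$. In case (II) this product diverges, but the effective width decays until $\tau N_k=n^{o(1)}$, and then stops. Minimizing the mask-averaged objective would not reveal this. Splitting a finitely supported minimizer of $J_\lambda$ evenly among the neurons shows that the minimizers of that objective have $\Pi=O(1/n)$.

**The effect is slow when $\tau\lambda$ is small.** For $q=1/2$, the time $1/H$ is about $5\cdot10^3$ steps if $\tau\lambda=10^{-2}$, and about $5\cdot10^5$ steps if $\tau\lambda=10^{-3}$.

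## 5 Proof of Theorem 1

### 5.1 Preliminaries

From now on, $J_*,f_*,r_*,V_*$ refer to $J_{\tilde\lambda}$ in case (I) and to $J_\lambda$ in case (II). The learning rate is small enough. Constants $c,C>0$ never depend on $n$, and in Lemmas 3 and 4 they do not depend on $\tau$. We write $\Delta$ for a one-step increment, $\mathbb E_k$ for expectation given the past, and "w.h.p." for "with probability tending to one". We often omit the index $k$.

Set $\omega^i=u^i/|u^i|$, $d=r-r_*$, and

$$Q=\sum_i(w^i)^2,\qquad e=\tfrac12|d|^2+\sum_iV_*(u^i),\qquad \mathcal E=\tfrac12|r|^2+\tfrac{\tilde\lambda}2S+\tfrac\kappa2\Pi .$$

The gradient of $\mathcal E$ with respect to $u^i$ is $G^i=\nabla V_r(u^i)+\kappa D\phi(u^i)^\top\phi(u^i)$. Put $\Gamma=\sum_i|G^i|^2$. We will use

$$|\nabla V_*|^2\le CV_*,\qquad \Pi\le CQ,\qquad Q\le C(\Pi+e^2). \tag{5}$$

The first bound holds because $V_*$ is nonnegative with Lipschitz gradient. The last follows from $|x|^2\le C(V_*(x)+|\phi(x)|)$. These constants are uniform in small $\tau$. Note also that $\sigma^2:=\operatorname{Var}\ell=\kappa(1-\gamma^2)^2\sim4\kappa\tau^2\lambda^2$.

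**Lemma 3.** *For all masks and all $k$, $S_k\le\bar S:=\max(1,|y|^2/\lambda)$. Consequently $|\hat r_k|\le C$ and $|\Delta u^i|+|\delta^i|\le C\tau|u^i|$.*

*Proof.* We have $S_0=1$. Suppose $S_k\le\bar S$. Euler's identity $D\phi(x)x=2\phi(x)$ gives

$$S_{k+1}\le\gamma^2S_k-4\gamma\tau\,\hat r^\top(\hat r+y)+C\tau^2\bar S|\hat r|^2 .$$

For small $\tau$, the last term is at most $2\gamma\tau|\hat r|^2$. Hence $S_{k+1}\le\gamma^2\bar S+2\gamma\tau|y|^2\le(\gamma^2+2\gamma(1-\gamma))\bar S\le\bar S$. ∎

**Lemma 4 (One-step estimates).** *We have $\mathbb E_k(\Delta S)^2\le C\tau^2(\Gamma+Q)$, and*

$$\mathbb E_k\Delta\mathcal E\le-\tfrac\tau2\Gamma+C\tau^2Q, \tag{6}$$

$$\mathbb E_k\Delta Q\ge c\tau^2Q-C\sqrt Q\,\Gamma, \tag{7}$$

$$\mathbb E_k\Delta S=-4\tau g\Big(\sum_iV_r(u^i)+\kappa\Pi\Big)+O\big(\tau^2(\Gamma+\Pi)\big). \tag{8}$$

*Proof.* Let $\chi^i=\sum_{j\ne i}(\xi^j/q-1)\phi(u^j)$. Given the past, it is centered, independent of $\xi^i$, and satisfies $\mathbb E_k|\chi^i|^2\le\kappa\Pi$. Moreover,

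$$\delta^i=-\tilde\alpha\,\xi^i\big(G^i+D\phi(u^i)^\top\chi^i\big). \tag{9}$$

Therefore $\mathbb E_k[\ell^i\delta^i]=-\tau gG^i$, $\mathbb E_k[(\ell^i)^2\delta^i]=-\tau g^3G^i$, and $\sum_i\mathbb E_k|\delta^i|^2\le C\tau^2(\Gamma+\Pi)$. Expanding $\ell^i|u^i+\delta^i|^2$ and using Euler's identity gives (8).

Next,

$$\Delta f=\sum_i(\ell^i-1)\phi(u^i)+\sum_i\ell^i\big(\phi(u^i+\delta^i)-\phi(u^i)\big).$$

The first sum has second moment $\sigma^2\Pi$. The second has norm at most $C(\sum_i|\delta^i|^2)^{1/2}$. Thus $\mathbb E_k|\Delta f|^2\le C\tau^2(\Gamma+Q)$. The same argument applies to $S$.

For (6), put $P=\frac12|\phi|^2$. With $r$ frozen at step $k$,

$$\Delta\mathcal E=\sum_i\Delta\big(V_r+\kappa P\big)(u^i)+\tfrac12|\Delta f|^2 .$$

By (3), homogeneity and Taylor's inequality,

$$\mathbb E_k\Delta V_r(u^i)\le-\tau g\,\nabla V_r(u^i)^\top G^i+C\,\mathbb E_k|\delta^i|^2,$$

$$\mathbb E_k\Delta P(u^i)\le\sigma^2P(u^i)-\tau g^3\,\nabla P(u^i)^\top G^i+C\,\mathbb E_k|\delta^i|^2 .$$

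Since $g^3-g=O(\tau)$, summing gives $\mathbb E_k\Delta\mathcal E\le-\tau g\Gamma+C\tau^2(\Gamma+Q)$. This implies (6).

Finally, convexity of $|x|^4$ and Young's inequality give

$$\mathbb E_k\Delta (w^i)^2\ge\sigma^2(w^i)^2-C\tau(w^i)^{3/2}|G^i|\ge\tfrac{\sigma^2}2(w^i)^2-Cw^i|G^i|^2 .$$

As $w^i\le\sqrt Q$, this proves (7). ∎

We will sum (6) between bounded stopping times. Stopping also when $\mathcal E$ first exceeds a given level yields a maximal inequality in the usual way.

The next lemma handles the initial phase of training. It combines the escape argument of Chizat and Bach [6] with the Łojasiewicz inequality.

**Lemma 5 (Initial phase).** *There is a deterministic $k_0=k_0(n)$, with $\tau k_0\to\infty$ and $\tau k_0=o(\log n)$, such that $\mathbb E\mathcal E_{k_0}\to J_*$ and $w^i_k=n^{-1+o(1)}$ uniformly in $i$ and $k\le k_0$. In addition:*

- *In case (I), $\bar f_k\to f_*$ as $k\to\infty$, and $\max_{k\le k_0}|f_k-\bar f_k|\to0$.*
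- *In case (II), given finitely many nonempty open subsets of $\mathbb S$, we can choose $k_0$ so that w.h.p. each contains at least $n/\log n$ of the directions $\omega^i_{k_0}$.*

*Proof.* **Step 1: Bounded horizons.** For $k\tau\le s$, Lemma 3 keeps all $X^i_k$ in a ball of radius $\exp(Cs)$.

In case (I), $X^i_k$ is a function of its own initial value and masks and of $\hat r_0,\dots,\hat r_{k-1}$, and it is Lipschitz in the residuals. Induction and the law of large numbers give $(\hat r_k,f_k,S_k)\to(\bar r_k,\bar f_k,\mathbb E|Y_k|^2)$ for fixed $k$.

In case (II), we use the following result of [7, Section 5.3.2]. Suppose that particles with i.i.d. initial values have increments $\tau b_n(\hat\mu,X^i)$ plus martingale differences whose second moments are uniformly $o(\tau)$, where $\hat\mu$ is their empirical measure. Suppose that $b_n$ converges uniformly to a bounded field that is Lipschitz for $W_1$ and the Euclidean norm. Then $\hat\mu$ converges in $W_1$, over bounded horizons, to the corresponding McKean–Vlasov flow. This applies after truncation outside the ball, since our martingale differences are $O(\tau)$. The limit is

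$$\dot Z_s=-\nabla V_{\bar r_s}(Z_s),\qquad \bar r_s=\mathbb E\phi(Z_s)-y,$$

with $\lambda$ in place of $\tilde\lambda$. Its flow maps are positively homogeneous homeomorphisms, so the direction of $Z_s$ has full support.

In both cases the limit has second moment at most $\bar S$.

**Step 2: The limiting residual converges.** Consider (4). Let $J_k$ be its objective value and $\mathcal D_k=\tilde{\mathbb E}|\nabla V_{\bar r_k}(Z_k)|^2$. Taylor's inequality gives $|\Delta\bar r_k|\le C\tau\sqrt{\mathcal D_k}$ and $\Delta J_k\le-\frac\tau2\mathcal D_k$. Let $J_\infty=\lim J_k$.

Apply Carathéodory's theorem to the 2-homogeneous map $(\phi,|x|^2,|\nabla V_{\bar r_k}|^2)$. Its expectation is a sum of its values at $m+2$ points $x^1,\dots,x^{m+2}$. At this tuple, which has squared norm at most $\bar S$, the function

$$F=\tfrac12\Big|\sum_l\phi(x^l)-y\Big|^2+\tfrac{\tilde\lambda}2\sum_l|x^l|^2$$

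satisfies $F=J_k$ and $|\nabla F|^2=\mathcal D_k$.

On a bounded set, a $C^1$ semialgebraic function satisfies $(F-J_\infty)^\vartheta\le C|\nabla F|$ for some $\vartheta\in(0,1)$, wherever $F-J_\infty$ is positive and small enough [10]. By concavity, $\sqrt{\mathcal D_k}\le-C\,\Delta\big[(J_k-J_\infty)^{1-\vartheta}\big]$ for large $k$. So $\sum_k\sqrt{\mathcal D_k}<\infty$, and $\bar r_k$ has a limit $r_\infty$. In continuous time the same argument applies, with $\dot J=-\mathcal D$ and $|\dot{\bar r}|\le C\sqrt{\mathcal D}$.

**Step 3: The limit is optimal.** Let $h(x)=V_{r_\infty}(x)/|x|^2$ and suppose $\min h<0$. A $C^1$ semialgebraic function has finitely many critical values, so we can pick a regular value $-v\in(\min h,0)$.

A gradient step for $V_{r_\infty}$ from $\omega\in\mathbb S$ decreases $h$ by at least $c|\nabla h(\omega)|^2$. It therefore maps the compact set $\mathbb S\cap\{h\le-v\}$ into $\{h<-v\}$. The same is true for $V_{\bar r_k}$ when $k$ is large, so the cone $\{h<-v\}$ is eventually invariant. In continuous time, invariance follows from $\dot h=-|\nabla h(\omega)|^2+o(1)<0$ on its boundary.

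The cone has positive probability at all times. In discrete time, this is because a neuron may not have moved yet. Inside the cone, $|Z|$ grows exponentially, which contradicts the moment bound. Thus $V_{r_\infty}\ge0$.

By convexity, the objective value of any $\mu$ is at least $J_k+\int V_{\bar r_k}d\mu-\tilde{\mathbb E}V_{\bar r_k}(Z_k)$. The last term is $O(\sqrt{\mathcal D_k})$ by Euler's identity. Passing to the limit along times where $\mathcal D\to0$ gives $J_\infty=J_*$, and (2) gives convergence of the predictor.

A diagonal argument, with $\tau k_0\to\infty$ slowly enough, completes the proof. The estimate on the masses follows from Lemma 3. ∎

### 5.2 Case (I): fixed learning rate

Constants may now depend on $\tau$ and $t$. By (2), $\mathcal E-J_*=e+\frac\kappa2\Pi$, so

$$\mathbb E_k|\hat r-r_*|^2=|d|^2+\kappa\Pi\le2(\mathcal E-J_*). \tag{10}$$

By (5), $|x-\tilde\alpha\nabla V_*(x)|^2=|x|^2-4\tilde\alpha V_*(x)+\tilde\alpha^2|\nabla V_*(x)|^2\le|x|^2$. Hence (3) gives $w^i_{k+1}\le\ell^i_kw^i_k\exp(C|\hat r_k-r_*|)$, and

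$$w^i_k\le\frac{L^i_k}n\exp(CR_k),\qquad L^i_k=\prod_{l<k}\ell^i_l,\qquad R_k=\sum_{l<k}|\hat r_l-r_*|. \tag{11}$$

As $s\to1$, we have $\log\mathbb E\ell^s=(s-1)H+o(s-1)$. We can therefore fix $s$ near 1, with $s>1$ if $t<1$ and $s<1$ if $t>1$, such that for large $n$

$$n^{1-s}(\mathbb E\ell^s)^K\le n^{-c}. \tag{12}$$

**Step 1: The feedback is negligible when $t<1$.** Apply Doob's inequality and (12) to the submartingale $\sum_i(L^i_k/n)^s$. This gives $c_1>0$ such that w.h.p. $L^i_k/n\le n^{-2c_1}$ for all $i$ and all $k\le K$.

Let $T$ be the first $k\ge k_0$ with $\max_iw^i_k>n^{-c_1}$, capped at $K$. Then $\sum_{k_0\le k<T}Q_k\le CKn^{-c_1}\to0$. By (6) and Lemma 5,

$$\sup_{k\ge k_0}\mathbb E(\mathcal E_{k\wedge T}-J_*)\to0,\qquad \max_{k_0\le k\le T}(\mathcal E_k-J_*)\to0 .$$

By (10), $\mathbb ER_T=o(\log n)$. Applying (11) at step $T$ shows that $T=K$ w.h.p. Together with Lemma 5, this proves the first limit in (a). It also shows that w.h.p. $S_K\ge c$ and $w^i_K\le n^{-1+o(1)}L^i_K$ for all $i$.

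**Step 2: Counting.** Let $\mathcal B$ be the set of neurons whose keep frequency is within $\epsilon$ of $\tilde q$. Changing measure and using Hoeffding's inequality,

$$\mathbb E\Big[\frac1n\sum_{i\notin\mathcal B}L^i_K\Big]\le2\exp(-2\epsilon^2K).$$

This is polynomially small in $n$, so the mass outside $\mathcal B$ vanishes.

On $\mathcal B$ we have $L^i_K=n^{t+O(\epsilon)}$. Since $\mathbb E\sum_iL^i_K=n$, we get $|\mathcal B|\le n^{1-t+O(\epsilon)}$ w.h.p. Each neuron of $\mathcal B$ has mass at most $n^{t-1+O(\epsilon)}$. These two facts bound $N_K$ from above and below, and prove (a).

**Step 3: The feedback cannot be negligible when $t>1$.** We claim that, uniformly in $l\ge0$,

$$R_{l+K}-R_l\ge c\log n\quad\text{w.h.p.} \tag{13}$$

Let $U=\sum_iw^i_l\,L^i_{l+K}/L^i_l$. Since $s<1$, subadditivity, Hölder's inequality and (12) give $\mathbb EU^s\le\bar S^sn^{-c}$. As in (11), $S_{l+K}\le U\exp(C(R_{l+K}-R_l))$.

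So w.h.p. either (13) holds or $S_{l+K}\le n^{-c'}$. In the second case, Lemma 3 shows that $S_k\le n^{-c'/2}$ during the last $c''\log n$ steps of the window. At those steps $|\hat r_k-r_*|\ge|f_*|/2$, and (13) holds again.

**Step 4: A macroscopic neuron appears.** Let $T$ now be the first $k\ge k_0$ with $Q_k\ge\epsilon$, capped at $K$. Then $Q_T\le C\epsilon$ for large $n$. Summing (7) and (6) over $k_0\le k<T$ gives

$$\mathbb E\sum Q_k\le C\epsilon+C\sqrt\epsilon\;\mathbb E\sum\Gamma_k,\qquad \mathbb E\sum\Gamma_k\le o(1)+C\,\mathbb E\sum Q_k .$$

For small $\epsilon$ and large $n$, it follows that $\mathbb E\sum Q_k\le C\epsilon$, a bound that does not grow with the length of the interval. Using (6) again, $\mathbb E(\mathcal E_{k\wedge T}-J_*)\le C\epsilon$ for all $k\ge k_0$. Then (10) gives $\mathbb ER_T\le Ck_0+CK\sqrt\epsilon$. Comparing with (13),

$$\mathbb P(T=K)\le C\sqrt\epsilon+o(1).$$

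On $\{T<K\}$, (5) gives $\epsilon\le C(\Pi_T+e_T^2)$. Since $\mathbb Ee_T\le C\epsilon$, Markov's inequality shows that $\Pi_T\ge c\epsilon$ with probability at least $1-C\sqrt\epsilon-o(1)$. This is the first assertion of (b).

**Step 5: Failure on every window.** By (5), with constants independent of $\tau$,

$$\Gamma\le C\Big(\sum_iV_*(u^i)+|d|^2+\Pi\Big),\qquad \sum_iV_r(u^i)\ge\sum_iV_*(u^i)-C|d| .$$

For small $\tau$, (8) therefore gives $\mathbb E_k\Delta S\le-\tau\kappa\Pi+C\tau|d|$.

Let $\bar d$ be the average of $\mathbb E|d_k|$ over a window of length $K$. Since $S$ is bounded, the average of $\mathbb E\Pi_k$ over that window is at most $C(\bar d+1/K)$. We also have $\mathbb E_k|\hat r-r_*|\le|d|+\sqrt{\kappa\Pi}$. Hence (13) yields $c\le\bar d+C\sqrt{\bar d+1/K}$, and $\bar d$ is bounded below. Since $\bar f_k\to f_*$, this proves the second assertion of (b). ∎

### 5.3 Case (II): vanishing learning rate

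#### 5.3.1 Geometry near the optimum

Let $h(x)=V_*(x)/|x|^2$. Around its zeros in $\mathbb S$, choose disjoint closed geodesic balls on which $h$ is strongly convex. Choose $v>0$ such that $\mathbb S\cap\{h\le2v\}$ lies inside these balls. On this set, $h\le C|\nabla h|^2$.

*Well $j$* is the part of $\{h<2v\}$ lying in the balls whose centers satisfy $\phi=\psi_j$. Its *core* is the part where $h<v$. At each of these centers, $V_r$ takes the value

$$a_j=d^\top\psi_j+(\tilde\lambda-\lambda)/2 .$$

Suppose that $\omega$ lies in well $j$, or that $h(\omega)\ge v$. Then $|\phi(\omega)-\psi_j|^2\le Ch(\omega)$, and so

$$|V_r(\omega)-a_j-h(\omega)|=|d^\top(\phi(\omega)-\psi_j)|\le\tfrac12h(\omega)+Ce. \tag{14}$$

**Lemma 6.** *Let $S^{(j)}$ be the total mass of the neurons whose direction lies in well $j$. If $e$ is small enough, then*

$$|S^{(j)}-M_j|\le C\sqrt e,\qquad \sum_iV_r(u^i)=\sum_jM_ja_j+O(e+\tau^2),\qquad e\le C(\Gamma+Q^{3/2}+\tau^2).$$

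The last bound is a variant of the sharpness inequality of [5].

*Proof.* The mass outside the wells is $O(e)$. By Cauchy–Schwarz, $f=\sum_jS^{(j)}\psi_j+O(\sqrt e)$. Linear independence gives the first claim, and also $|S-S_*|\le C\sqrt e$. The second claim follows from the identity

$$\sum_iV_r(u^i)-\sum_jM_ja_j=\sum_iV_*(u^i)+|d|^2+\tfrac{\tilde\lambda-\lambda}2(S-S_*). \tag{15}$$

Let $\mathcal D=\sum_i|\nabla V_r(u^i)|^2\le2\Gamma+CQ^{3/2}$. For small $d$, the function $V_r$ is geodesically convex on each ball. Thus $V_r(\omega)-a_j\le C|\nabla V_r(\omega)|\sqrt{h(\omega)}$ in well $j$. Outside the wells, Euler's identity gives $V_r(\omega)\le C|\nabla V_r(\omega)|\sqrt{h(\omega)}$. Inserting these bounds in (15),

$$e\le C\sqrt e\,\big(\sqrt{\mathcal D}+\max_j|a_j|+\tau\big).$$

Now sum (14) over well $j$ with weights $w^i$, and use $|V_r(\omega)|\le\frac12|\nabla V_r(\omega)|$. This gives $|a_j|\le C(\sqrt{\mathcal D}+e)$. For small $e$, we conclude that $e\le C(\mathcal D+\tau^2)$. ∎

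#### 5.3.2 Proof of the limits

Here $K$ is of order $\tau^{-2}\log n$. Apply Lemma 5 to the cores. Let $T$ be the first $k\ge k_0$ such that $\tau\sum_{k_0\le l<k}(Q_l+e_l)>\log^2n$, capped at $K$. Sums over time run over $k_0\le k<T$. Put

$$B_Q=\tau\sum Q_k,\qquad B_e=\tau\sum e_k .$$

For large $n$, we have $B_Q+B_e\le2\log^2n$ deterministically.

**Step 1: The network stays near the optimum.** We have $\mathcal E-J_*=e+\frac\kappa2\Pi+O(\tau)$ and $\tau^2\sum Q_k\le2\tau\log^2n$. Hence (6), Lemma 5 and (5) give

$$\max_{k_0\le k\le T}(e_k+Q_k)=o_P(1),\qquad \tau\,\mathbb E\sum\Gamma_k\to0. \tag{16}$$

By Lemma 6, it follows that

$$B_e=o_P(1)\,(1+B_Q). \tag{17}$$

Let $T_1$ be the first $k\ge k_0$ with $e_k+Q_k\le2\tau\log^2n$. If $T=K$, the bound on $B_Q+B_e$ forces $T_1\le k_0+\tau^{-2}+1<K$. Summing (6) from $T_1$ to $T$ gives $\mathbb E[(e_T+\Pi_T)\mathbf 1_{T_1\le T}]\le C\tau\log^2n$. Therefore

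$$\mathbb P\big(T=K,\ Q_K>\tau\log^3n\big)\to0. \tag{18}$$

**Step 2: Estimates for all neurons at once.** The relevant neurons have atypical masks, so we need bounds that are uniform in $i$. Call an array indexed by $(i,k)$ *negligible* if its partial sums in $k$, up to time $T$, tend to zero in probability uniformly in $i$ and in the endpoint. We use two kinds of negligible arrays.

- Martingale differences that are conditionally sub-Gaussian with variance proxy $C\tau^2(Q_k+e_k+\tau^2)$. The total proxy is $O(\tau\log^2n)$, so the exponential maximal inequality survives a union bound over $i$. By Hoeffding's lemma, this covers $\tau(\xi^i-q)a_j$, and also $\tau\xi^iz^\top\chi^i$ for bounded predictable $z$.
- Arrays bounded by $C\tau^2(|\hat r-r_*|^2+\tau^2)$. This bound does not depend on $i$, and its expected sum tends to zero.

By (5), $|\delta^i|^2/w^i\le C\tau^2\big(\xi^ih(\omega^i)+|\hat r-r_*|^2+\tau^2\big)$. Taylor expansion using (3) and (9) then gives, up to negligible arrays,

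$$\Delta\log w^i=\log\ell^i-4\tilde\alpha\xi^i\Big[V_r(\omega^i)+\kappa w^i|\phi(\omega^i)|^2+O\big(\tau h(\omega^i)\big)\Big], \tag{19}$$

$$\Delta h(\omega^i)\le-\tilde\alpha\xi^i\Big[\tfrac12|\nabla h(\omega^i)|^2-C\big(\tau h(\omega^i)+e+(w^i)^2\big)\Big]. \tag{20}$$

For (20), we used $\nabla h^\top\nabla V_r=|\nabla h|^2+O(|d||\nabla h|)$ on $\mathbb S$.

The following statements hold w.h.p. for all neurons. By (16), the bracket in (20) is nonnegative when $v\le h\le2v$. Directions move by $O(\tau)$ per step, so a neuron that enters a core stays in the corresponding well until time $T$. For a neuron in a core at step $k_0$, summing (20) also gives

$$\tau\sum\xi^i_kh(\omega^i_k)\le C\Big(1+B_e+\tau\sum w^i_k\Big). \tag{21}$$

Define

$$L^i=\prod_{k_0\le k<T}\ell^i_k,\qquad A_j=-4\tilde\alpha q\sum a_{j,k}.$$

If neuron $i$ is in well $j$ at time $T$, then at every step since $k_0$ it was either in that well or in $\{h\ge v\}$. So (14) applies throughout, and (19) gives

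$$\log w^i_T\le\log(L^i/n)+A_j+CB_e+o(\log n). \tag{22}$$

Call a neuron *$j$-regular* if it lies in core $j$ at step $k_0$ and satisfies $\tau\sum w^i_k\le1$. For such a neuron, (14), (19) and (21) give the matching bound

$$\log w^i_T\ge\log(L^i/n)+A_j-CB_e-o(\log n). \tag{23}$$

Since $S_k\le\bar S$, at most $\bar S\tau K=O(\tau^{-1}\log n)$ neurons violate $\tau\sum w^i_k\le1$. This count is the source of the scale $1/\tau$.

**Step 3: Balance of mass.** Sum (8). Its remainder and the martingale part of $S$ are $o_P(1)$, by Lemma 4 and (16). Using Lemma 6 and the boundedness of $S$, we obtain w.h.p.

$$4\kappa\tau\sum\Pi_k=g\sum_jM_jA_j+O(1+B_e). \tag{24}$$

The variable $\log\ell$ has mean $O(\tau^2)$ and range $O(\tau)$. Hoeffding's maximal inequality thus gives $L^i\ge n^{-C}$ for all $i$, w.h.p. For each $j$ there is w.h.p. a $j$-regular neuron, so (23) yields $A_j\le C(\log n+B_e)$.

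By (24) and (5), $B_Q\le C(\log n+B_e)$. Combining this with (17),

$$B_Q=O_P(\log n),\qquad B_e=o_P(\log n).$$

Hence $T=K$ w.h.p. In particular, (16) gives $f_K\to f_*$. From now on, $L^i$ denotes the product over $k_0\le k<K$. These variables are i.i.d. and independent of the state at step $k_0$.

**Step 4: Identification of the feedback.** Put $\nu=n\tau$. Expanding in $\tau$ gives $\log\mathbb E\ell^s=s(s-1)H+O(\tau^3)$. Moreover, $\log L^i$ is an affine function of a binomial variable, with mean $-(t+o(1))\log\nu$ and variance $(2t+o(1))\log\nu$. For fixed $s>0$, it follows that

$$\mathbb E(L^i)^s=\nu^{ts(s-1)+o(1)},\qquad \mathbb P\big(L^i\ge\nu^{t(2s-1)}\big)=\nu^{-ts^2+o(1)}. \tag{25}$$

The second estimate is the Gaussian approximation of binomial tails, valid up to $o(K^{1/6})$ standard deviations [16, Chapter VII]. Here we need only $O(\sqrt{\log n})$.

Let $s_t=\min(1,t^{-1/2})$ and $\theta=t(1-s_t)^2=(\sqrt t-1)_+^2$. We claim that

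$$A_j/\log\nu\to\theta\quad\text{for every }j. \tag{26}$$

For the upper bound, take $0<s<s_t$. By (25) and binomial concentration, w.h.p. at least $n\nu^{-ts^2-o(1)}$ neurons start in core $j$ and satisfy $L^i\ge\nu^{t(2s-1)}$. Since $ts^2<1$, this is much larger than $\tau^{-1}\log n=n\nu^{-1+o(1)}$, so most of them are $j$-regular. Summing their masses with (23) gives

$$\bar S\ge\exp(A_j)\,\nu^{-t(1-s)^2-o_P(1)} .$$

Letting $s\uparrow s_t$ proves the upper bound.

For the lower bound, well $j$ has mass $M_j+o_P(1)$ at step $K$, by Lemma 6. By (18), the neurons of mass larger than $\tau\log^4n$ carry at most $1/\log n$ in total, w.h.p. Take $s=s_t\le1$. Then (22), (25) and Markov's inequality give

$$c\le(\tau\log^4n)^{1-s}\sum_{i\text{ in well }j}(w^i_K)^s\le\exp(sA_j)\,\nu^{(1-s)(1-ts)+o_P(1)} .$$

Since $(1-s_t)(ts_t-1)/s_t=\theta$, this proves (26).

Inserting (26) in (24) gives $4\kappa\tau\sum\Pi_k=(S_*\theta+o_P(1))\log\nu$. The steps before $k_0$ contribute $o(1)$ to the left side. As $k_*\sim\log\nu/(2\kappa\tau^2\lambda^2)$, this is the stated limit for $\Pi$.

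**Step 5: The effective width.** The neurons outside the wells have vanishing total mass. By (22) and (26), the others satisfy $w^i_K\le L^i\nu^{\theta+o_P(1)}/n$.

For $0<s<s_t$, the moment estimate in (25) gives

$$\mathbb E\big[L^i;\ L^i<\nu^{t(2s-1)}\big]\le\nu^{t(2s-1)(1-s)}\,\mathbb E(L^i)^s=\nu^{-t(1-s)^2+o(1)} .$$

Since $t(1-s)^2>\theta$, the neurons with $L^i<\nu^{t(2s-1)}$ have vanishing total mass. By (25), w.h.p. there are at most $n\nu^{-ts^2+o(1)}$ others. Letting $s\uparrow s_t$ gives

$$N_K\le n\nu^{-\min(t,1)+o_P(1)} .$$

For $t\ge1$, the matching lower bound follows from Cauchy–Schwarz and (18): w.h.p. $N_K\ge c/Q_K\ge n\nu^{-1-o(1)}$.

For $t<1$, we have $\theta=0$. The same moment computation with $s>1$ shows that the neurons with $L^i>\nu^{t(2s-1)}$ have vanishing total mass. Each remaining neuron in a well has mass at most $\nu^{t(2s-1)+o_P(1)}/n$. Letting $s\downarrow1$ gives $N_K\ge n\nu^{-t-o_P(1)}$.

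Since $\nu=n^{1-b}$, the proof is complete. ∎
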